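# Accelerated Quasi-Newton Steps with Optimal Global Rates under Relative Inexactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton steps can be globalized by an explicit stepsize when the Hessian approximation has bounded relative error. For semi-strongly self-concordant functions, Agafonov et al. (2025) proved the rate $O(1/K)$, and the rate $O(1/K^2)$ when the error is kept below a multiple of the step length. We remove the condition on the error. A parameter-free, affine-invariant method improves the inexactness term of their bound from $1/K$ to $1/K^2$ and, after an explicit number of steps, the curvature term from $1/K^2$ to $1/K^8$. It uses $O(\log K)$ Hessian approximations. We prove that the resulting rate is optimal among deterministic methods beyond a threshold, and that it is unattainable much earlier. A second method needs only ordinary self-concordance, and its complexity on that class is optimal up to logarithmic factors.

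## 1 Introduction

Quasi-Newton (QN) methods minimize a convex function $f:\mathbb R^d\to\mathbb R$ using a positive definite approximation $\mathbf B_x$ of the Hessian. With $\mathbf H_x=\mathbf B_x^{-1}$, the basic update is
$$x_{k+1}=x_k-\eta_k\mathbf H_{x_k}\nabla f(x_k).\tag{1}$$

Agafonov et al. (2025) analyzed (1) for $L$-semi-strongly self-concordant functions and arbitrary approximations with $(1-\underline\alpha)\mathbf B_x\preceq\nabla^2f(x)\preceq(1+\overline\alpha)\mathbf B_x$. Put $\alpha=\underline\alpha+\overline\alpha$ and $\theta=1+\overline\alpha$, and let $D$ bound the distances $\|x_k-x_*\|_{\mathbf B_{x_k}}$. Their Cubically Enhanced Quasi-Newton (CEQN) stepsize, which extends that of Hanzely et al. (2022), gives
$$f(x_K)-f_*=O\Big(\frac{\alpha D^2}{K}+\frac{\theta^{3/2}LD^3}{K^2}\Big).\tag{2}$$
They ask whether $O(1/K^2)$ can be reached without further conditions on the inexactness. They also ask whether a method can provably adapt to the current inexactness instead of the largest one.

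Acceleration with inexact Hessians is well understood in a fixed norm. For an $L_2$-Lipschitz Hessian, absolute error $\delta$ and initial distance $R$, the optimal rate is $\delta R^2/K^2+L_2R^3/K^{7/2}$ (Agafonov et al., 2024, 2026; Chen et al., 2026). In (2), however, every iterate has its own norm. In the fixed norm of $\mathbf B_{x_0}$, the assumptions bound the Hessian at the solution only by $\theta(1+\Lambda)$, where
$$\Lambda=L\sqrt\theta\,D.$$
A direct application of acceleration therefore loses a factor $1+\Lambda$. We determine when this factor can be removed.

### 1.1 Contributions

- **A faster rate under the same assumptions.** A parameter-free method attains
$$f-f_*=O\Big(\frac{\alpha D^2}{K^2}+\frac{\theta^{3/2}LD^3}{K^2}\min\Big\{1,\frac{(1+\Lambda)^5}{K^6}\Big\}\Big).$$
For $K\ge\Lambda$ this is $O(\theta D^2/K^2)$, with no dependence on $L$ (Theorem 1).
- **Adaptation to the current inexactness.** Once the residual is at most $L^{-2}$, the guarantee involves only the approximation in use (Corollary 1).
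- **Optimality.** No stepsize rule for (1) improves on $D^2/K$ (Proposition 1). No deterministic method improves on $D^2/K^2$, and that rate is unattainable for $1\ll K\ll\Lambda$ (Theorem 3).
- **Ordinary self-concordance.** On this larger class, accuracy $\varepsilon$ costs $O(\sqrt\theta D/\sqrt\varepsilon+\Lambda\log\frac{f(x_0)-f_*}{\varepsilon})$ steps. Both terms are necessary up to logarithmic factors (Theorems 2–4).

### 1.2 Notation

Throughout, $f\in C^2(\mathbb R^d)$ has a positive definite Hessian and a minimizer $x_*$. We write $f_*=f(x_*)$ and $F(x)=f(x)-f_*$, and use the norms
$$\|h\|_{\mathbf B}=\langle \mathbf Bh,h\rangle^{1/2},\qquad \|g\|^*_{\mathbf B}=\langle g,\mathbf B^{-1}g\rangle^{1/2},\qquad \|h\|_x=\|h\|_{\nabla^2f(x)}.$$
The Euclidean norm is $|\cdot|$. The letters $c$ and $C$ denote positive absolute constants.

## 2 Anchoring Perspective on Quasi-Newton Methods

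Momentum needs a norm that stays fixed for many steps. A norm that stays fixed for too long stops describing the curvature. We therefore work in *epochs*. An epoch starts at an *anchor* $w$ and uses $\mathbf B=\mathbf B_w$ and $\mathbf H=\mathbf B^{-1}$ throughout.

Within an epoch we run Nesterov's (1983) method in its similar-triangles form (Gasnikov and Nesterov, 2018). The state is $(x,v,A)$, initially $(w,w,0)$. A *trial* with parameter $M>0$ finds $a>0$ with $Ma^2=A+a$ and computes
$$A_+=A+a,\quad y=\frac{Ax+av}{A_+},\quad g=\nabla f(y),\quad x_+=y-\tfrac1M\mathbf Hg,\quad v_+=v-a\mathbf Hg.$$
The trial is *accepted* if
$$f(x_+)\le f(y)-\tfrac1{2M}\big(\|g\|^*_{\mathbf B}\big)^2,\tag{3}$$
and the state then becomes $(x_+,v_+,A_+)$. Otherwise it is *rejected* and the state is unchanged. A trial costs one gradient, two function values and one product with $\mathbf H$.

### 2.1 Anchored Accelerated Quasi-Newton

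We will show that the growth of the Hessian during an epoch is controlled by the residual $F(w)$, however large $D$ is. A long epoch gives a small residual, and a small residual permits long steps in the next epoch. Doubling the epoch length exploits this feedback.

> **Algorithm 1: Anchored Accelerated Quasi-Newton Method**
>
> $\mathrm{Epoch}(w,n)$: obtain $\mathbf B_w$ and set $M=1$. Make trials, doubling $M$ after every rejection, until $n$ are accepted. Return $x$.
>
> 1. Given $x_0$, let $w_0$ be whichever of $x_0$ and $x_0-\mathbf H_{x_0}\nabla f(x_0)$ has the smaller value.
> 2. For $j=0,1,\dots$, set $w_{j+1}=\mathrm{Epoch}(w_j,2^j)$.

Counting the first step, $w_j$ is available after $2^j$ accepted steps.

## 3 Convergence Results

We use the two assumptions behind (2).

**Assumption 1** (semi-strong self-concordance). For some $L>0$ and all $x,y$,
$$\pm\big(\nabla^2f(y)-\nabla^2f(x)\big)\preceq L\|y-x\|_x\,\nabla^2f(x).$$

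**Assumption 2** (relative inexactness). For some $0\le\underline\alpha\le1$ and $\overline\alpha\ge0$, each approximation $\mathbf B_x\succ0$ satisfies
$$(1-\underline\alpha)\mathbf B_x\preceq\nabla^2f(x)\preceq(1+\overline\alpha)\mathbf B_x.$$

The value $\underline\alpha=1$ is allowed, and no relation between different approximations is assumed. The main estimate concerns one epoch.

**Lemma 1.** Let Assumption 1 hold, and let $\nabla^2f(w)\preceq\theta_w\mathbf B_w$ with $\theta_w\ge1$. Put $D_w=\|w-x_*\|_{\mathbf B_w}$ and
$$\gamma=\min\Big\{1+L\sqrt{\theta_w}D_w,\ \max\{1,(L^2F(w))^{3/4}\}\Big\}.$$
Then $\mathrm{Epoch}(w,n)$ rejects at most $\log_2(30\theta_w\gamma)$ trials, and its output $w_+$ satisfies
$$F(w_+)\le\min\Big\{F(w),\ \frac{60\,\theta_w\gamma D_w^2}{n^2}\Big\}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, let $K=2^j$ with $j\ge1$, and put
$$D=\max_{w\in\{x_0,w_0,\dots,w_{j-1}\}}\|w-x_*\|_{\mathbf B_w},\qquad\Lambda=L\sqrt\theta D.$$
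Algorithm 1 computes $w_j$ with $K$ accepted steps, at most $j\log_2(30\theta(1+\Lambda))$ rejected trials and at most $j+1$ Hessian approximations. It satisfies
$$F(w_j)\le C\Big[\frac{(\underline\alpha+\overline\alpha)D^2}{K^2}+\frac{(1+\overline\alpha)^{3/2}LD^3}{K^2}\min\Big\{1,\frac{(1+\Lambda)^5}{K^6}\Big\}\Big].\tag{4}$$
If $K\ge256\Lambda$, then $F(w_j)\le480\,\theta D^2/K^2$.

Up to an absolute constant, each term of (4) is at most the corresponding term of (2), for all values of the parameters.

As in (2), $D$ is measured along the method's own run. Since $f(w_j)\le f(x_0)$, it is at most the supremum of $\|x-x_*\|_{\mathbf B_x}$ over the initial level set. For a bound that involves only $D_0=\|x_0-x_*\|_{\mathbf B_{x_0}}$, a single epoch from $x_0$ gives $60\theta(1+L\sqrt\theta D_0)D_0^2/K^2$.

After $O(1+\Lambda)$ accepted steps the residual is at most $L^{-2}$. From then on, the following bounds apply to every epoch, regardless of earlier errors.

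**Corollary 1.** In the setting of Lemma 1, let $F(w)\le L^{-2}$. Then $F(w_+)\le60\theta_wD_w^2/n^2$. If also $\theta_w\mathbf B_w\preceq\kappa\nabla^2f(w)$, then
$$F(w_+)\le1860\,\kappa F(w)/n^2.$$

Thus, if $\underline\alpha<1$, epochs of length $\lceil61\sqrt\kappa\rceil$ with $\kappa=\theta/(1-\underline\alpha)$ halve the residual.

## 4 Adaptive Anchoring without Semi-Strong Self-Concordance

Assumption 1 restricts the Hessian at all distances. A local condition suffices if the trials themselves decide when to change the anchor.

**Assumption 3.** $\nabla^2f(y)\preceq4\nabla^2f(x)$ whenever $L\|y-x\|_x\le1$.

This follows from Assumption 1. It also holds when $f$ is *$L$-self-concordant*, meaning $|\nabla^3f(x)[h,h,h]|\le L\|h\|_x^3$. Indeed, such functions satisfy $\nabla^2f(y)\preceq(1-\frac L2\|y-x\|_x)^{-2}\nabla^2f(x)$ for $\|y-x\|_x<2/L$ (Nesterov and Nemirovski, 1994, Theorem 2.1.1).

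For a trial with $g\ne0$ and a radius $\varrho>0$, define the truncated step $y^\varrho=y-\varrho\,\mathbf Hg/\|g\|_{\mathbf B}^*$.

> **Algorithm 2: Adaptive Anchoring**
>
> 1. Given $x_0,L,\theta$, set $w=x_0$, $M=4\theta$ and $\varrho=1/(2L\sqrt\theta)$.
> 2. Start an epoch at $w$ and make trials until one is rejected.
> 3. Replace $w$ by the point of smallest value among $x$, $(x+w)/2$ and $y^\varrho$. Go to step 2.

**Theorem 2.** Let Assumptions 2 and 3 hold. Let $D$ bound $\|w-x_*\|_{\mathbf B_w}$ over the anchors used, and put $\Lambda=L\sqrt\theta D$. After $K\ge4$ trials, the current point $x$ of Algorithm 2 satisfies
$$F(x)\le\max\Big\{\frac{128\,\theta D^2}{K^2},\ F(x_0)\exp\Big(-\frac K{768\Lambda}\Big)\Big\}.$$

## 5 Lower Bounds

An *instance of radius $D$* consists of a function $f$, a point $x_0$ and matrices $\mathbf B_x\succeq\nabla^2f(x)$ such that
$$\|x-x_*\|_{\mathbf B_x}\le D\quad\text{whenever } f(x)\le f(x_0).$$
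Assumption 2 then holds with $\underline\alpha=1$ and $\overline\alpha=0$, and Theorems 1 and 2 apply with this $D$. Other values of $\overline\alpha$ are covered by rescaling $\mathbf B_x$, which replaces $D$ by $\sqrt\theta D$. An oracle call at any $x$ returns $f(x)$, $\nabla f(x)$ and the whole matrix $\mathbf B_x$.

First, stepsizes alone cannot improve (2). The example uses the classical Kantorovich angle, in the spirit of Knyazev and Lashuk (2007).

**Proposition 1.** For every $K\ge1$ and $D>0$, there is a quadratic instance of radius $D$ on which (1) has $F(x_K)\ge D^2/(45K)$ for all real stepsizes.

The next two results apply to all deterministic methods. Their instances have dimension $O(K^2)$.

**Theorem 3.** Let $L,D>0$ and $K\ge1$. For every deterministic method making $K$ calls, there is an instance of radius $D$ satisfying Assumption 1 on which the output $\hat x$ has
$$F(\hat x)\ge c\,\frac{D^2}{K^2}\min\Big\{K,\ 1+\Big(\frac{LD}K\Big)^{2/3}\Big\}.$$

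For $K\ge LD$, Algorithm 1 rejects only $O(\log^2K)$ trials on these instances. Hence **the minimax error is $\Theta(D^2/K^2)$ for $K\ge LD$**, and it is of larger order for $1\ll K\ll LD$. For $K\le(LD)^{2/5}$, no deterministic method even improves on $D^2/K$.

**Theorem 4.** Let $6/L^2\le\varepsilon\le D/(80L)$ and
$$1\le K\le\frac{LD}{102\sqrt{\ln(1+L^2\varepsilon)}}.$$
For every deterministic method making $K$ calls, there is an $L$-self-concordant instance of radius $D$ with $F(x_0)\le41\varepsilon$ and $F(\hat x)>\varepsilon$.

Algorithm 2 solves these instances in $O(LD)$ calls. The proof of Theorem 3 also gives the lower bound $cD^2/K^2$ on quadratics. So, for $\varepsilon\le c\min\{D^2,D/L\}$, the complexity of the self-concordant class is $D/\sqrt\varepsilon+LD$, up to factors logarithmic in $L^2F(x_0)$.

## 6 Limitations

Under Assumption 1 we identify the optimal rate for $K\gtrsim\Lambda$ and the position of this threshold. The exact rate below the threshold remains open. The lower bounds concern deterministic methods and use $\underline\alpha=1$.

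Our methods obtain $O(1/K^2)$ through momentum, for any approximations satisfying Assumption 2. We do not construct special approximations that would accelerate (1) itself. The constants are not optimized, and we report no experiments.

## References

- A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher, M. Takáč. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. ICLR, 2024.
- A. Agafonov, V. Ryspayev, S. Horváth, A. Gasnikov, M. Takáč, S. Hanzely. Simple stepsize for Quasi-Newton methods with global convergence guarantees. arXiv:2508.19712, 2025.
- A. Agafonov, A. Ashabokov, A. D'yakonov, M. Takáč, A. Gasnikov, D. Kamzolov. Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness. arXiv:2609.32977, 2026.
- Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program., 2019.
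- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020a.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020b.
- A. Chambolle, C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl., 2015.
- L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.
- N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
- A. Gasnikov, Yu. Nesterov. Universal method for stochastic composite optimization problems. Comput. Math. Math. Phys., 2018.
- H. Ghanbari, K. Scheinberg. Proximal quasi-Newton methods for regularized convex optimization with linear and accelerated sublinear convergence rates. Comput. Optim. Appl., 2018.
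- S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik, M. Takáč. A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate. NeurIPS, 2022.
- R. Jiang, A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. NeurIPS, 2023.
- Q. Jin, A. Mokhtari. Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance. arXiv:2507.00361, 2025.
- D. Kamzolov, K. Ziu, A. Agafonov, M. Takáč. Cubic regularization is the key! arXiv:2302.04987, 2023.
- A. Knyazev, I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl., 2007.
- Yu. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR, 1983.
- Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- Yu. Nesterov, A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
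- D. Vankov, A. Rodomanov, A. Nedić, L. Sankar, S. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. ICLR, 2025.
- N. Zozoulenko, D. Falkowski, T. Cass, L. Gonon. Affine-invariant cubic Newton with weak learners. arXiv:2610.33516, 2026.

# Appendix

## A Other Related Works

Accelerated QN methods under Euclidean smoothness were developed by Ghanbari and Scheinberg (2018), Kamzolov et al. (2023), and Jiang and Mokhtari (2023). Affine-invariant analyses without momentum include Jin and Mokhtari (2025) for BFGS, and Zozoulenko et al. (2026), whose $1/K^2$ bound depends on the angles to the Newton directions.

Several of our tools are known. Reusing one matrix for many steps is the lazy-Hessian idea (Doikov et al., 2023). Carmon et al. (2020b) accelerate in a fixed Hessian norm inside a region of Hessian stability. The two-term complexity in Theorem 2 resembles bounds under $(L_0,L_1)$-smoothness (Vankov et al., 2025). Lemma 2 below is standard, and its part (c) is a form of the energy inequality for inertial methods (Chambolle and Dossal, 2015).

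The lower bounds use chain functions and resisting oracles (Nesterov, 2018; Arjevani et al., 2019; Carmon et al., 2020a). The additional task here is to build matrices $\mathbf B_x$ that dominate the Hessian, hide the chain, and keep the radius small on the whole level set.

## B Convergence Analysis

In this appendix, $\|\cdot\|$ and $\|\cdot\|_*$ are the primal and dual norms of the current matrix $\mathbf B=\mathbf B_w$.

### B.1 Auxiliary Lemmas

**Lemma 2.** Let $(x,v,A)$ be the state after $k$ accepted trials, all with parameters at most $\overline M$. Let $y$ belong to a further trial with any parameter $M$. Then:

- (a) if $k\ge1$, then $f(x)\le f(z)+2\overline M\|w-z\|^2/k^2$ for every $z$;
- (b) $\|y-x_*\|\le\|w-x_*\|$;
- (c) $f(x)\le f(w)$ and $M\|y-x\|^2\le2(f(w)-f(x))$.

*Proof.* For an accepted trial and any $u$, convexity and (3) give
$$f(x_+)\le f(u)+\langle g,y-u\rangle-\frac{\|g\|_*^2}{2M}=f(u)+\frac M2\big(\|y-u\|^2-\|x_+-u\|^2\big).\tag{5}$$
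Since $Ma^2=A_+$, we have $x_+=(Ax+av_+)/A_+$. Taking $u=(Ax+az)/A_+$ in (5) and using convexity yields
$$A_+(f(x_+)-f(z))+\tfrac12\|v_+-z\|^2\le A(f(x)-f(z))+\tfrac12\|v-z\|^2.$$
Also $\sqrt{A_+}-\sqrt A\ge a/(2\sqrt{A_+})=1/(2\sqrt M)$. Summing these two inequalities over the accepted trials proves (a).

With $z=x_*$, every $v$ lies in the ball of radius $\|w-x_*\|$ about $x_*$. The points $x$ and $y$ are convex combinations of the points $v$, which proves (b).

For (c), we show by induction that $f(x)\le f(w)$ and $\|v-x\|^2\le2A(f(w)-f(x))$. Both hold initially, and they imply
$$M\|y-x\|^2=\|v-x\|^2/A_+\le2(f(w)-f(x)).$$
If the trial is accepted, (5) with $u=x$ then gives $M\|x_+-x\|^2\le2(f(w)-f(x_+))$. Finally, $v_+-x_+=(A/a)(x_+-x)$ and $A^2/a^2\le A_+M$, which completes the induction. ∎

**Lemma 3.** Suppose a trial is rejected, and $\nabla^2f\preceq M\mathbf B$ on the ball of radius $\varrho>0$ about $y$. Then $\|g\|_*>M\varrho$, and every $u$ with $\|y-u\|\le\varrho/4$ satisfies
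$$f(y^\varrho)<f(u)-\varrho\|g\|_*/4<f(u)-M\varrho^2/4.$$

*Proof.* If $\|g\|_*\le M\varrho$, then $x_+$ lies in the ball and Taylor's formula gives (3). Hence $\|g\|_*>M\varrho$, and
$$f(y^\varrho)\le f(y)-\varrho\|g\|_*+M\varrho^2/2<f(y)-\varrho\|g\|_*/2.$$
By convexity, $f(y)\le f(u)+\varrho\|g\|_*/4$. ∎

**Lemma 4.** Let $J=\frac12f(x)+\frac12f(w)-f(\frac{x+w}2)$. Some $\zeta\in[w,x]$ satisfies $\|x-w\|_\zeta^2\le8J$. If Assumption 1 holds and $f(x)\le f(w)$, then
$$\|x-w\|_w^2\le31F(w)\max\{1,L\sqrt{F(w)}\}.\tag{6}$$

*Proof.* The first claim follows from
$$J=\tfrac12\int_0^1\min\{t,1-t\}\,\|x-w\|^2_{w+t(x-w)}\,dt.$$
Assumption 1 with base point $\zeta$ gives $\|x-w\|_w^2\le8J(1+L\sqrt{8J})$. Now use $J\le F(w)$ and $8(1+\sqrt8)<31$. ∎

### B.2 Doubling Epochs

**Proof of Lemma 1.** Write $F=F(w)$ and $\Gamma=\max\{1,(L^2F)^{3/4}\}$. We may assume $F>0$. We show that a trial is accepted in each of two cases.

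*Case $M\ge15\theta_w(1+L\sqrt{\theta_w}D_w)$.* Take $\varrho=4D_w$ and $u=x_*$. By Lemma 2(b), $\|y-u\|\le\varrho/4$, and every $z$ within distance $\varrho$ of $y$ has $\|z-w\|\le6D_w$. Assumption 1 gives
$$\nabla^2f(z)\preceq(1+6L\sqrt{\theta_w}D_w)\theta_w\mathbf B\preceq M\mathbf B.$$
By Lemma 3, a rejection would give $f(y^\varrho)<f_*$, which is impossible.

*Case $M\ge15\theta_w\Gamma$.* Take $\varrho=4\sqrt{2F/M}$ and $u=x$. By Lemma 2(c), $\|y-u\|\le\varrho/4$. By (6), $L\|x-w\|_w\le6\Gamma$. So every $z$ within distance $\varrho$ of $y$ has
$$L\|z-w\|_w\le6\Gamma+5L\sqrt{2\theta_wF/M}\le14\Gamma.$$
Hence $\nabla^2f(z)\preceq15\Gamma\theta_w\mathbf B\preceq M\mathbf B$. A rejection would give $f(y^\varrho)<f(x)-8F<f_*$, which is again impossible.

Thus every trial with $M\ge15\theta_w\gamma$ is accepted, and $M$ never exceeds $30\theta_w\gamma$. This bounds the number of rejections. Lemma 2(a) with $z=x_*$ and Lemma 2(c) give the bound on $F(w_+)$. ∎

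**Proof of Corollary 1.** Here $\gamma=1$. By (6) with $x=x_*$, we have $\theta_wD_w^2\le\kappa\|w-x_*\|_w^2\le31\kappa F(w)$. ∎

**Proof of Theorem 1.** The operation counts follow from Lemma 1. Put
$$F_i=F(w_i),\qquad \gamma_i=\min\{1+\Lambda,\max\{1,(L^2F_i)^{3/4}\}\},\qquad q_i=128\Lambda/2^i.$$
For $i<j$, Lemma 1 gives $F_{i+1}\le60\theta\gamma_iD^2/4^i$, and hence
$$L^2F_{i+1}\le q_i^2\gamma_i/256.\tag{7}$$

*Step 1: $\gamma_i\le\max\{2,q_i^6\}$.* For $i=0$ this follows from $\gamma_0\le1+\Lambda$. Suppose it holds for $i$.

- If $q_i^6\ge2$, then (7) gives $L^2F_{i+1}\le q_i^8/256=q_{i+1}^8$, so $\gamma_{i+1}\le\max\{1,q_{i+1}^6\}$.
- If $q_i^6<2$, then (7) gives $L^2F_{i+1}<1$, so $\gamma_{i+1}=1$.

Consequently, for $1\le i\le j$ and $N=2^i$,
$$F_i\le\frac{240\,\theta D^2}{N^2}\min\Big\{1+\Lambda,\ \max\Big\{2,\Big(\frac{256\Lambda}N\Big)^6\Big\}\Big\}.\tag{8}$$
This proves the last assertion of the theorem. It also gives
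$$F_i\le\frac{C\theta D^2}{N^2}\big(1+\min\{\Lambda,(\Lambda/N)^6\}\big).\tag{9}$$
If $\alpha\ge1/2$, then $\theta\le3\alpha$, and (9) implies (4) because $\theta\Lambda D^2=\theta^{3/2}LD^3$.

*Step 2: the case $\alpha<1/2$.* Now $\theta\le3/2$ and $\kappa=\theta/(1-\underline\alpha)\le3$. Let $E(K)$ be the bracket in (4), and note that $E(2N)\ge2^{-8}E(N)$.

If $i<j$ and $2^i\ge2^{11}(1+\Lambda)$, then $L^2F_i\le1$ by (8). Corollary 1 gives
$$F_{i+1}\le5580\cdot2^{-22}F_i\le2^{-8}F_i.$$
So it suffices to prove $F_i\le CE(N)$ for $N=2^i<2^{12}(1+\Lambda)$.

If $\Lambda\ge1$, the minimum in (9) is at least an absolute constant for these $N$, and the claim follows.

If $\Lambda<1$, then $N<2^{13}$ and $E(N)\ge c(\alpha+\Lambda)D^2$. Let $\mathbf B=\mathbf B_{x_0}$ and $x'=x_0-\mathbf B^{-1}\nabla f(x_0)$. Let $\mathbf G$ be the average Hessian on $[x_0,x_*]$, so that
$$x'-x_*=\mathbf B^{-1}(\mathbf B-\mathbf G)(x_0-x_*).$$
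The two assumptions give $\pm(\mathbf B-\mathbf G)\preceq(\alpha+\theta\Lambda/2)\mathbf B$. Thus $\|x'-x_*\|\le(\alpha+\Lambda)D\le3D/2$. On $[x_*,x']$ we therefore have $\nabla^2f\preceq\theta(1+5\Lambda/2)\mathbf B\preceq6\mathbf B$, and
$$F_i\le F(x')\le3(\alpha+\Lambda)^2D^2\le5(\alpha+\Lambda)D^2\le CE(N).\qquad∎$$

### B.3 Adaptive Anchoring

**Proof of Theorem 2.** Consider a completed epoch with $k$ accepted trials and one rejection. Let $w_+$ be the next anchor. Put $\delta=f(w)-f(w_+)$ and $\delta_0=1/(256L^2)$.

*Step 1: $\delta\ge\delta_0$.* We may assume that $f(x)$ and $f(\frac{x+w}2)$ both exceed $f(w)-\delta_0$. Then $J<\delta_0$ in Lemma 4, so $L^2\|x-w\|_\zeta^2\le1/32$. Assumption 3 at $\zeta$ gives $L\|x-w\|_w\le1/\sqrt8<3/8$.

By Lemma 2(c), $\|y-x\|\le\sqrt{2\delta_0/M}\le\varrho/4$. Every $z$ within distance $\varrho$ of $y$ therefore satisfies
$$L\|z-w\|_w\le\tfrac38+\tfrac54L\sqrt\theta\varrho=1,$$
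so $\nabla^2f(z)\preceq M\mathbf B$. Lemma 3 with $u=x$ gives
$$\delta\ge\varrho\|g\|_*/4\ge M\varrho^2/4=1/(4L^2)\ge\delta_0.\tag{10}$$

*Step 2: short epochs.* Suppose $k\le64\Lambda$. We claim that
$$\delta\ge\frac{(k+1)F(w)}{192\Lambda}.\tag{11}$$
If $k=0$, then $x=y=w$, so (10) applies. Convexity gives $\|g\|_*\ge F(w)/D$, and hence $\delta\ge F(w)/(8\Lambda)$.

If $k\ge1$, use Lemma 2(a) with $z=w+\tau(x_*-w)$ and $\tau=k/(64\Lambda)\le1$:
$$\delta\ge\tau F(w)-\frac{8\theta\tau^2D^2}{k^2}=\frac{kF(w)}{64\Lambda}-\frac{\delta_0}2.$$
By Step 1, $\delta\ge kF(w)/(96\Lambda)$, which proves (11).

*Step 3: long epochs.* If $k>64\Lambda$, Lemma 2(a) gives $F(w_+)\le8\theta D^2/k^2<\delta_0$. By Step 1, the next epoch never ends. So at most one completed epoch is long.

*Step 4: counting.* Let $K_1$ count all trials in completed short epochs. Let $K_2$ count the accepted trials in the completed long epoch, if there is one, and $K_3$ those in the current epoch. Then $K\le K_1+K_2+K_3+1$, so some $K_i\ge K/4$.

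The anchor values do not increase, and $f(x)\le f(w)$. If $i=1$, (11) gives $F(x)\le F(x_0)e^{-K/(768\Lambda)}$. Otherwise Lemma 2(a) gives $F(x)\le8\theta D^2/K_i^2\le128\theta D^2/K^2$. ∎

## C Proofs of the Lower Bounds

### C.1 Stepsize Rules

**Proof of Proposition 1.** Let $f(x)=|x|^2/2$ on $\mathbb R^2$, $\kappa=2K+1$ and $|x_0|^2=D^2/\kappa$. For each $x$, choose an orthonormal basis in which $x$ is proportional to $(1,\sqrt\kappa)$. In that basis set $\mathbf B_x=\operatorname{diag}(1,\kappa)$. This is an instance of radius $D$.

For $x\neq0$, the angle between $x$ and $\mathbf H_xx$ has sine $(\kappa-1)/(\kappa+1)=K/(K+1)$. So any stepsizes give $|x_K|\ge(\frac K{K+1})^K|x_0|\ge|x_0|/e$. Hence $F(x_K)\ge D^2/(2e^2\kappa)\ge D^2/(45K)$. ∎

### C.2 Hiding a Chain

For $\xi\in\mathbb R^n$, let $p=p(\xi)$ be the index of its last nonzero coordinate, with $p(0)=0$. Write $Q[h]=\langle Qh,h\rangle$.

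**Lemma 5.** Let $\varphi\in C^2(\mathbb R^n)$ have a positive definite Hessian and minimum $\varphi(\xi_*)=0$. Suppose that for every $\xi$:

1. $\partial_i\varphi(\xi)=0$ for $i\ge p+2$.
2. $\nabla^2\varphi(\xi)\preceq Q_\xi=P_\xi+\operatorname{diag}(\beta_\xi)$, where $\beta_\xi\ge0$, and $P_\xi\succeq0$ involves only the first $p+1$ coordinates.
3. If $\varphi(\xi)\le\varphi(0)$, then $Q_\xi[\xi-\xi_*]+2\varphi(0)+1\le S$.

Fix $\lambda>0$. For every deterministic method making $K<n$ calls, there is an instance of radius $\sqrt{\lambda S}$ in dimension $n(n+1)$ with
$$F(x_0)=\lambda\varphi(0),\qquad F(\hat x)\ge\lambda\inf\{\varphi(\xi):\xi_n=0\}.$$
Up to a rotation, its objective is the direct sum of $\lambda\varphi$ and a positive definite quadratic.

*Proof.* We may take $\lambda=1$, since $f$ and $\mathbf B_x$ can be scaled together. Write $x=(x^1,\dots,x^n)$ with $x^i\in\mathbb R^{n+1}$. Given unit vectors $e_i\in\mathbb R^{n+1}$, put $\xi_i=\langle e_i,x^i\rangle$ and $x_\perp^i=x^i-\xi_ie_i$. Let $\Pi_i$ be the orthogonal projector onto $(x^i_\perp)^\perp$. Define $x_0=0$ and
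$$f(x)=\varphi(\xi)+\tfrac\mu2|x_\perp|^2,\qquad
\mathbf B_x[h]=P_\xi\big[(\langle e_i,h^i\rangle)_i\big]+\sum_i\beta_{\xi,i}|\Pi_ih^i|^2+\mu|h|^2.$$
Here $\mu>0$ is small enough that $\mu|\xi-\xi_*|^2\le1$ on the bounded set $\{\varphi\le\varphi(0)\}$.

Since $\Pi_ie_i=e_i$, we have $\mathbf B_x\succeq\nabla^2f(x)$. Since $\Pi_ix_\perp^i=0$, on the initial level set we have
$$\mathbf B_x[x-x_*]=Q_\xi[\xi-\xi_*]+\mu|\xi-\xi_*|^2+\mu|x_\perp|^2\le S.$$

Treat the output as query $K+1$. Choose each $e_i$ orthogonal to the $i$-th blocks of all queries numbered at most $i$. This can be done sequentially. Indeed, under this rule query $k$ has $\xi_i=0$ and $x_\perp^i=x^i$ for $i\ge k$. By conditions 1 and 2, its answer depends only on $e_1,\dots,e_k$. Since $K+1\le n$, the output has $\xi_n=0$. ∎

Both kinds of self-concordance are preserved by invertible affine substitutions and by direct sums with positive definite quadratics. Multiplying a function by $\lambda$ divides its constant by $\sqrt\lambda$.

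### C.3 Semi-Strongly Self-Concordant Functions

**Proof of Theorem 3.** We split a chain into blocks that stiffen when stretched. At any point, at most one stiff block contains undiscovered coordinates, which keeps the radius small.

Fix an integer $1\le b\le K$. Put $\ell=\lceil(K+1)/b\rceil$, $n=b\ell$ and $T=b^2\sqrt\ell$, so that $K<n\le2K$. Define $\chi$ on $[0,\infty)$ by
$$\chi(0)=\chi'(0)=0,\qquad\chi''(r)=1+\min\{r,b\}.$$
With the convention $\xi_0=T$, let $z_i=\xi_{i-1}-\xi_i$ for $1\le i\le n$. Split $z$ into $b$ consecutive blocks of length $\ell$, with Euclidean norms $r_1,\dots,r_b$. Set
$$\varphi(\xi)=\sum_{j=1}^b\chi(r_j).$$
The minimizer is $\xi_*=T\mathbf 1$, and $\varphi(0)=\chi(T)\le nT^2$.

*Regularity.* The Hessian of $\psi(z)=\chi(|z|)$ has eigenvalues $\chi''(r)$ and $\chi'(r)/r$, where $r=|z|$. Thus $I\preceq\nabla^2\psi\preceq\chi''(r)I$. For $r\notin\{0,b\}$, the third derivative along a unit vector making cosine $t$ with $z$ is
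$$\chi'''(r)t^3+3t(1-t^2)\frac{\chi''(r)-\chi'(r)/r}{r}.$$
Since $\chi''$ is nondecreasing and 1-Lipschitz, its absolute value is at most $|t|^3+\frac32|t|(1-t^2)\le1$.

A symmetric trilinear form attains its norm on the diagonal. Also, $\nabla^2\psi$ is continuous, and a segment meets $\{r\in\{0,b\}\}$ in finitely many points. So $\nabla^2\psi$ is 1-Lipschitz. In the variables $z$, the Hessian of $\varphi$ is therefore 1-Lipschitz and at least $I$. This gives Assumption 1 with constant 1.

*Conditions of Lemma 5.* For $i\ge p+2$ we have $z_i=0$, and the derivative with respect to $z_i$ vanishes. This gives condition 1.

Let $\omega_i=\chi''(r_j)$ for $i$ in block $j$. With $h_0=0$, condition 2 holds for
$$Q_\xi[h]=\sum_{i\le p+1}\omega_i(h_{i-1}-h_i)^2+\sum_{i\ge p+2}2\omega_i(h_{i-1}^2+h_i^2),$$
where all indices $i$ lie in $\{1,\dots,n\}$.

Take $h=\xi-\xi_*$. The first sum equals $\sum_j\chi''(r_j)r_j^2$. It is at most $6\varphi(\xi)$, because $\chi''(tr)\ge t\chi''(r)$ for $0\le t\le1$. In the second sum, $h_{i-1}=h_i=-T$, and $\omega_i=1$ outside the block containing $p+1$. That sum is at most $4T^2(n+b\ell)=8nT^2$. So condition 3 holds with
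$$S=17nT^2=17b^3n^2\le68b^3K^2.$$

*Residual.* If $\xi_n=0$, then $\sum_iz_i=T$, so $\sum_jr_j\ge T/\sqrt\ell=b^2$. By Jensen's inequality, $\varphi(\xi)\ge b\chi(b)\ge b^4/6$. Lemma 5 with $\lambda=D^2/S$ gives
$$F(\hat x)\ge\frac{bD^2}{408K^2}.$$
Assumption 1 holds with constant $L$ provided $68b^3K^2\le L^2D^2$.

If $L^2D^2\ge68K^2$, take the largest admissible $b\le K$. Otherwise take $b=1$ and replace $\chi$ by $r^2/2$. All the estimates remain valid, and the objective is now quadratic, so it satisfies Assumption 1 for every $L$. In both cases $b\ge c\min\{K,1+(LD/K)^{2/3}\}$. ∎

### C.4 Self-Concordant Functions

**Proof of Theorem 4.** In this chain, the curvature of an undiscovered link decays like the inverse of its distance from the discovered part. The undiscovered links then contribute only a harmonic sum to the squared radius.

Put $n=K+1$, $b=L^2\varepsilon\ge6$, $G=b/n$ and $T=3n$. For $s\in(0,\infty)^n$ and $2\le i\le n$, let
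$$a_i=1+s_{i-1},\qquad z_i=a_i-s_i,\qquad m_i=\frac{a_i^2}{s_i}+\frac{s_i^2}{a_i}.$$
Define
$$\Phi(s)=Gs_1-\ln(Gs_1)-1+\sum_{i=2}^nz_i^2\Big(\frac1{a_i}+\frac1{s_i}\Big)\ge0.$$
The $i$-th summand equals $m_i-a_i-s_i$. In particular, $m_i\ge a_i$.

*Step 1: $\Phi$ is 3-self-concordant.* For a direction $h$, put $\sigma_i=h_i/s_i$ and $\tau_i=h_{i-1}/a_i$. Differentiation gives
$$\nabla^2\Phi[h]=\sigma_1^2+2\sum_{i\ge2}m_i(\sigma_i-\tau_i)^2,\tag{12}$$
$$\nabla^3\Phi[h,h,h]=-2\sigma_1^3-6\sum_{i\ge2}\Big(\frac{a_i^2}{s_i}\sigma_i+\frac{s_i^2}{a_i}\tau_i\Big)(\sigma_i-\tau_i)^2.$$
The identity
$$\sigma_i=\frac{s_{i-1}}{a_i}\,\sigma_{i-1}+\frac1{a_i}\cdot a_i(\sigma_i-\tau_i)$$
writes $\sigma_i$ as a convex combination. Hence $\sigma_i^2\le\sigma_{i-1}^2+a_i(\sigma_i-\tau_i)^2$, and so $\max_i\sigma_i^2\le\nabla^2\Phi[h]$. Thus $\nabla^2\Phi\succ0$. Since $|\tau_i|\le|\sigma_{i-1}|$, we also get
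$$|\nabla^3\Phi[h,h,h]|\le3\max_i|\sigma_i|\,\nabla^2\Phi[h]\le3(\nabla^2\Phi[h])^{3/2}.$$

*Step 2: the chain.* Substitute $s_i=t+i+\xi_i$, so that $z_i=\xi_{i-1}-\xi_i$. Set
$$\varphi_0(\xi)=\min_{t:\,s>0}\Phi(s),\qquad\varphi(\xi)=\varphi_0(\xi)+\frac b{2n^2}(\xi_1-T)^2.$$
As a function of $t$, $\Phi$ has a positive second derivative and tends to infinity at both ends of its domain. So the minimizing $t$ is unique and depends smoothly on $\xi\in\mathbb R^n$. From now on, $s$ denotes the minimizing vector.

Along a line in $\xi$, the acceleration $\ddot s$ is parallel to $\mathbf 1$. Optimality gives $\langle\nabla\Phi,\mathbf 1\rangle=0$ and, after differentiating, $\langle\nabla^2\Phi\,\dot s,\mathbf 1\rangle=0$. The second and third derivatives of $\varphi_0$ along the line are therefore $\nabla^2\Phi[\dot s]$ and $\nabla^3\Phi[\dot s,\dot s,\dot s]$. So $\varphi$ is 3-self-concordant. Moreover,
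$$\nabla^2\varphi_0[h]=\min_{u\in\mathbb R}\nabla^2\Phi[h+u\mathbf 1]\le\nabla^2\Phi[h].\tag{13}$$
The left side vanishes only for $h$ parallel to $\mathbf 1$, so $\nabla^2\varphi\succ0$.

We have $\xi_*=T\mathbf 1$, $\varphi(\xi_*)=0$ and $\varphi(0)=9b/2$. For $i\ge2$, $\partial_i\varphi=\partial_i\Phi$. A summand with $z_i=0$ has zero gradient, so condition 1 of Lemma 5 holds.

*Step 3: a lower bound on $s$.* Optimality in $t$ reads
$$G=\frac1{s_1}+\sum_{i\ge2}z_i^2\Big(\frac1{a_i^2}+\frac1{s_i^2}\Big).\tag{14}$$
Furthermore,
$$\frac1{s_i}-\frac1{s_{i-1}}=\frac{z_i}{a_is_i}-\frac1{a_is_{i-1}}\le\frac{z_i}{a_is_i}-\frac1{a_i^2}\le\frac{z_i^2}{4s_i^2}.$$
Summing and using (14) gives $s_i\ge1/G$ for all $i$. Hence also $a_i\ge1/G$.

*Step 4: the radius.* For $i\ge p+2$ we have $a_i=s_i$. By (12) and (13), condition 2 holds for
$$Q_\xi[h]=\Big(\frac b{n^2}+\frac1{s_1^2}\Big)h_1^2+2\sum_{2\le i\le p+1}m_i\Big(\frac{h_i}{s_i}-\frac{h_{i-1}}{a_i}\Big)^2+8\sum_{i\ge p+2}\frac{h_{i-1}^2+h_i^2}{s_i}.$$
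Let $\varphi(\xi)\le9b/2$ and $h=\xi-\xi_*$. Then $|h_1|\le3n$. Since $u-\ln u-1\ge u/2$ for $u\ge6$, we also have $s_1\le9n$. We bound the three terms of $Q_\xi[h]$ in turn.

- The first term is at most $9b+9b^2$.
- Put $\tilde s_i=t+i+T=s_1+i-1-h_1$, so that $|\tilde s_i|\le13n$. Then $h_i=s_i-\tilde s_i$ and $h_{i-1}=a_i-\tilde s_i$. By Step 3 and (14), the second term is
$$2\sum_i\tilde s_i^2z_i^2\Big(\frac1{a_i^3}+\frac1{s_i^3}\Big)\le338n^2G^2=338b^2.$$
- In the third term, $h_{i-1}=h_i=-T$ and $s_i=s_{p+1}+i-p-1$. So it is at most
$$16T^2\sum_{k=1}^n\frac1{1/G+k}\le144n^2\ln(1+b).$$

Since $b\ge6$, condition 3 holds with $S=351b^2+144n^2\ln(1+b)$.

*Step 5: the residual.* Let $\xi_n=0$. If $\xi_1\le2n$, the quadratic term gives $\varphi(\xi)\ge b/2$. If $\xi_1>2n$, then $s_n=t+n>0$ implies $s_1>n$. Thus $Gs_1>b\ge6$, and again $\varphi(\xi)\ge b/2$.

Apply Lemma 5 with $\lambda=9/L^2$. The resulting function is $L$-self-concordant, with $F(x_0)=40.5\,\varepsilon$ and $F(\hat x)\ge4.5\,\varepsilon$. The hypotheses give $b\le LD/80$ and $n\le2K\le LD/(51\sqrt{\ln(1+b)})$. Therefore
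$$\lambda S\le\Big(\frac{3159}{6400}+\frac{1296}{2601}\Big)D^2<D^2,$$
so the instance has radius $D$. ∎
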